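\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\id}{\mathit{id}}
\newcommand{\wc}{\diamond}

\begin{document}

\title{On Weak Global Consistency over Distributive Subalgebras: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Weak Global Consistency over Distributive Subalgebras}
\institute{}
\maketitle

\begin{abstract}
Path consistency is the standard tool for reasoning with qualitative spatial and
temporal constraints. Consider a qualitative calculus that is a relation algebra
under weak composition and whose path consistent basic networks all have solutions.
Long and Li showed that its distributive subalgebras are those with the Helly
property, and that path consistent networks over them are weakly globally consistent
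and minimal. This paper gives a short, self-contained proof under the same
assumptions. We replace relations by basic relations one at a time and maintain a
single invariant: every triangle has a solution. No constraint is ever propagated.
We also show that weak global consistency of path consistent networks forces a
subalgebra to be distributive. Lastly, we recover the known results on variable
elimination and partial path consistency from the same argument.

\medskip
\noindent\textbf{Keywords:} Qualitative Calculi; Distributive Subalgebra; Helly
Property; Path Consistency; Minimal Network
\end{abstract}

\section{Introduction}

A qualitative calculus describes spatial or temporal entities by finitely many binary
relations. Familiar examples are the Point Algebra (PA), the Interval Algebra (IA),
and the region connection calculi RCC5 and RCC8. Information is recorded in a
constraint network, which lists the permitted basic relations for each pair of
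variables. Enforcing path consistency removes some of the impossible ones, and one
would like to know when it removes them all. The resulting network is then
\emph{minimal}. It is \emph{weakly globally consistent} if, more strongly, every
consistent choice of basic relations on some of the variables extends to all of them.

Results of this kind were first obtained for particular classes of relations, for
instance by Ligozat \cite{Lig} for the convex IA relations and by Chandra and Pujari
\cite{CP} for the convex RCC8 relations. Li et al.\ \cite{LLLDB} isolated the common
feature of these classes: weak composition distributes over nonempty intersections.
They proved weak global consistency for path consistent networks over any such
\emph{distributive subalgebra} of RCC5 or RCC8. Their argument starts from the known
fact that these networks are consistent. Long and Li \cite[Theorem~2]{LL} removed
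this dependence. They proved the result for every calculus that is a relation algebra
and in which path consistent \emph{basic} networks are consistent, after showing that
distributivity is equivalent to a Helly property \cite[Theorem~1]{LL}. Distributive
subalgebras have since been used in algorithms for large sparse networks
\cite{LSL,SLL}.

In this paper we give a simpler proof of the general theorem. The only earlier proof
of it that we know is in the appendix of \cite{LL}. To add a variable, that proof
prunes the new constraints and then builds a chain of partial scenarios inside the
pruned relations. This takes three separate arguments about pairwise intersections,
two applications of the Helly property, and a calculation with the distributive law.
We observe that the first of the three arguments needs much less than path
consistency. It is enough that each triangle through the new variable has \emph{some}
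solution. This weaker condition survives the choice of a basic relation, so the
argument can simply be repeated, and the rest of the construction becomes
unnecessary.

Section~2 fixes notation. Section~3 proves the Helly characterisation, the main
theorem, and a converse. Section~4 treats variable elimination and partial path
consistency, Section~5 compares the proof with earlier work, and Section~6 concludes.
We neither use nor revisit the lists of maximal distributive subalgebras in \cite{LL}.

\section{Qualitative Calculi}

In this section we collect the definitions, which follow \cite{LLLDB,LR,LL}, and two
elementary facts about triangles.

\subsection{Relations and Networks}

A \emph{qualitative calculus} $\M$ is a finite Boolean algebra of binary relations on
a nonempty set $\U$, closed under converse, with the identity relation $\id$ contained
in one atom. Its atoms are the \emph{basic} relations, and $\star$ denotes
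$\U\times\U$. We say that $R$ \emph{meets} $S$ if $R\cap S\neq\varnothing$. A basic
relation meets $R\in\M$ exactly when it is contained in $R$. The \emph{weak
composition} $R\wc S$ is the least member of $\M$ containing the ordinary composition
$R\circ S$. It is monotone in both arguments, and $(R\wc S)^{-1}=S^{-1}\wc R^{-1}$.

A \emph{network} $\N=\{v_iR_{ij}v_j\}$ on a finite set $V$ of variables assigns a
relation $R_{ij}\in\M$ to each ordered pair, with the usual conventions $R_{ii}=\id$
and $R_{ji}=R_{ij}^{-1}$. It is \emph{over} $\Sub\subseteq\M$ if every $R_{ij}$ lies
in $\Sub$, and \emph{basic} if every $R_{ij}$ is basic. A \emph{solution} is a family
of elements $a_i\in\U$ with $(a_i,a_j)\in R_{ij}$ for all $i,j$, and $\N$ is
\emph{consistent} if it has one. It is \emph{path consistent} if
$\varnothing\neq R_{ij}\subseteq R_{ik}\wc R_{kj}$ for all $i,j,k$.

\begin{definition}
A \emph{scenario} of $\N$ is a basic network $\{v_i\delta_{ij}v_j\}$ on $V$ with
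$\delta_{ij}\subseteq R_{ij}$ for all $i,j$. We call $\N$ \emph{weakly globally
consistent} if, for each nonempty $W\subseteq V$, each consistent scenario of the
restriction $\N{\downarrow}_W$ extends to a consistent scenario of $\N$. We call $\N$
\emph{minimal} if, for all $i\neq j$ and each basic $\alpha\subseteq R_{ij}$, some
solution has $(a_i,a_j)\in\alpha$.
\end{definition}

\subsection{Properties of Triangles}

Let $R,S,T\in\M$. The complement of $T$ is in $\M$, so $T$ meets $R\wc S$ iff it meets
$R\circ S$, that is, iff there are $a,b,c\in\U$ with $aRb$, $bSc$ and $aTc$. Reading
this condition in three ways gives the well-known \emph{cycle law}:
\begin{equation}\label{eq:cycle}
T \text{ meets } R\wc S
\;\Longleftrightarrow\; S \text{ meets } R^{-1}\wc T
\;\Longleftrightarrow\; R \text{ meets } T\wc S^{-1}.
\end{equation}
A \emph{triangle} of a network is its restriction to a set $\{v_i,v_j,v_k\}$, where
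the indices may coincide. The same observation shows that
\begin{equation}\label{eq:tri}
\text{the triangle } \{v_i,v_j,v_k\} \text{ is consistent}
\;\Longleftrightarrow\; R_{ij} \text{ meets } R_{ik}\wc R_{kj}.
\end{equation}
In particular, a basic network is path consistent iff all its triangles are
consistent.

We shall refer to the two standing assumptions of \cite{LL}.
\begin{itemize}
\item[(A)] Weak composition, converse and $\id$ make $\M$ a relation algebra.
\item[(B)] All path consistent basic networks over $\M$ have solutions.
\end{itemize}
From (A) we need only that $\wc$ is associative and that its unit $\id$ belongs to
$\M$, and hence is basic. Both assumptions hold for PA, IA, RCC5 and RCC8
(see \cite{LL}).

\section{Distributive Subalgebras}

\begin{definition}[\cite{LLLDB,LL}]
A \emph{subalgebra} of $\M$ is a set $\Sub\subseteq\M$ that includes the basic
relations and is closed under $\cap$, $\wc$ and converse. It is \emph{distributive}
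if
\[
R\wc(S\cap T)=(R\wc S)\cap(R\wc T)
\quad\text{and}\quad
(S\cap T)\wc R=(S\wc R)\cap(T\wc R)
\]
whenever $R,S,T\in\Sub$ and $S$ meets $T$. It is \emph{Helly} if any three of its
members that meet pairwise have a nonempty intersection.
\end{definition}

In a Helly subalgebra, any nonempty relations $P_1,\dots,P_m$ that meet pairwise
contain a common basic relation. Indeed, for $m\geq3$ the relation $P_1\cap P_2$ meets
every other $P_i$, so we may put it in place of $P_1,P_2$ and use induction.

\subsection{Distributivity Is the Helly Property}

The two directions of the following theorem are \cite[Lemma~9]{LLLDB} (stated there
for RCC5 and RCC8) and \cite[Theorem~1]{LL}. The substitution used in the latter gives
both at once.

\begin{theorem}\label{thm:helly}
If $\M$ satisfies \textup{(A)}, then its distributive subalgebras are precisely its
Helly subalgebras.
\end{theorem}

\begin{proof}
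Let $\Sub$ be a subalgebra. Converse exchanges the two distributive laws, and the
inclusion $\subseteq$ in the first always holds. So distributivity says that, for all
$R,S,T\in\Sub$ with $S$ meeting $T$ and all basic $\gamma$,
\[
\gamma \text{ meets } R\wc S \text{ and } R\wc T
\;\Longrightarrow\; \gamma \text{ meets } R\wc(S\cap T).
\]
With $Q=R^{-1}\wc\gamma$, the cycle law rewrites this as
\[
Q \text{ meets } S \text{ and } T \;\Longrightarrow\; Q \text{ meets } S\cap T.
\]
Every such $Q$ is in $\Sub$, and every member of $\Sub$ arises with $\gamma=\id$.
Hence this is exactly the Helly property. \qed
\end{proof}

\subsection{Path Consistent Networks Are Weakly Globally Consistent}

The whole argument is in the next lemma, which adds one variable to a scenario.

\begin{lemma}\label{lem:ext}
Assume \textup{(A)} and \textup{(B)}. Let $\N$ be a network on $v_0,v_1,\dots,v_k$,
$k\geq1$, over a distributive subalgebra $\Sub$, such that
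\begin{equation}\label{eq:hyp}
R_{ij}\subseteq R_{i0}\wc R_{0j}\qquad(1\leq i,j\leq k).
\end{equation}
Then each consistent scenario $\Delta=\{v_i\delta_{ij}v_j\}$ of
$\N{\downarrow}_{\{v_1,\dots,v_k\}}$ extends to a consistent scenario of $\N$.
\end{lemma}

\begin{proof}
Put $\delta_{ij}$ in place of $R_{ij}$ for $i,j\geq1$, and write $T_i$ for the
current relation from $v_0$ to $v_i$. Then \emph{every triangle is consistent}: those
avoiding $v_0$ because $\Delta$ is consistent, and the others by \eqref{eq:hyp} and
\eqref{eq:tri}. We show that, whenever this holds, any one $T_p$ can be shrunk to a
basic relation so that it still holds.

Let $P_i=T_i\wc\delta_{ip}\in\Sub$ for $1\leq i\leq k$. For all $i,j\geq1$, by
\eqref{eq:tri} and associativity,
\[
T_j \quad\text{meets}\quad T_i\wc\delta_{ij}
\;\subseteq\; T_i\wc\delta_{ip}\wc\delta_{pj} \;=\; P_i\wc\delta_{pj},
\]
so $P_i$ meets $T_j\wc\delta_{jp}=P_j$ by the cycle law. As $\Sub$ is Helly, some
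basic relation $\alpha$ lies in every $P_i$, and in particular in $P_p=T_p$. Replace
$T_p$ by $\alpha$, and its converse by $\alpha^{-1}$. The pair $\{v_0,v_p\}$ stays
consistent since $\alpha\neq\varnothing$. Each triangle $\{v_0,v_p,v_i\}$ with
$i\neq0,p$ stays consistent since $\alpha\subseteq T_i\wc\delta_{ip}$. No other
triangle has changed.

Doing this for $p=1,\dots,k$ leaves a scenario of $\N$ that extends $\Delta$ and has
only consistent triangles. It is therefore path consistent, and consistent by (B).
\qed
\end{proof}

The main theorem, which is \cite[Theorem~2]{LL}, follows at once.

\begin{theorem}\label{thm:main}
Assume that $\M$ satisfies \textup{(A)} and \textup{(B)}. If $\N$ is a path consistent
network over a distributive subalgebra of $\M$, then $\N$ is weakly globally
consistent and minimal.
\end{theorem}

\begin{proof}
Let $\varnothing\neq W\subsetneq V$, and call any variable outside $W$ $v_0$. Path
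consistency gives \eqref{eq:hyp} for $\N{\downarrow}_{W\cup\{v_0\}}$. So
Lemma~\ref{lem:ext} extends any consistent scenario of $\N{\downarrow}_W$ to $v_0$
and, by repetition, to all of $V$. For minimality, start from the two-variable
scenario $v_i\,\alpha\,v_j$ given by a basic $\alpha\subseteq R_{ij}$. \qed
\end{proof}

\subsection{Distributivity Is Necessary}

No other subalgebra satisfies the conclusion of Theorem~\ref{thm:main}. For IA,
compare the classification of Amaneddine and Condotta \cite{AC}.

\begin{theorem}\label{thm:conv}
Assume \textup{(A)}, and let $\Sub$ be a subalgebra of $\M$. If all path consistent
networks on four variables over $\Sub$ are weakly globally consistent, then $\Sub$ is
distributive.
\end{theorem}

\begin{proof}
Let $T_1,T_2,T_3\in\Sub$ meet pairwise, and put $T_0=\id$. Define a network on
$v_0,\dots,v_3$ by $R_{ij}=T_i^{-1}\wc T_j$ for $i\neq j$. Then $R_{0j}=T_j$, and the
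cycle law gives $\id\subseteq R_{ij}$ for $i,j\geq1$, so no relation is empty. The
cycle law also gives $\id\subseteq R\wc R^{-1}$ for every nonempty $R\in\M$. Hence
$R_{ii}\subseteq R_{ik}\wc R_{ki}$ and, for distinct $i,j,k$,
\[
R_{ij}=T_i^{-1}\wc T_j\subseteq T_i^{-1}\wc T_k\wc T_k^{-1}\wc T_j=R_{ik}\wc R_{kj}.
\]
The cases $k=i$ and $k=j$ are trivial, so the network is path consistent. The
consistent scenario $v_1=v_2=v_3$ therefore extends to $v_0$. A solution $(a,b,b,b)$
of the extension has $(a,b)\in T_1\cap T_2\cap T_3$. Thus $\Sub$ is Helly, and
Theorem~\ref{thm:helly} applies. \qed
\end{proof}

\section{Variable Elimination and Partial Path Consistency}

In this section we derive from Lemma~\ref{lem:ext} the two results on sparse networks
that have their own proofs in \cite[Section~5]{LL}.

\subsection{Variable Elimination}

\begin{corollary}[{\cite[Theorem~4]{LL}}]
Assume \textup{(A)} and \textup{(B)}, and let $\N$ be a network on $v_0,\dots,v_k$
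over a distributive subalgebra. If \eqref{eq:hyp} holds and deleting $v_0$ leaves a
consistent network, then $\N$ is consistent.
\end{corollary}

\begin{proof}
A solution of the smaller network determines a consistent scenario of it, which
Lemma~\ref{lem:ext} extends. \qed
\end{proof}

\subsection{Partial Path Consistency}

Path consistency is enforced by applying the rule
$R_{ij}\leftarrow R_{ij}\cap(R_{ik}\wc R_{kj})$, with the matching update of $R_{ji}$,
until nothing changes. \emph{Partial} path consistency on a graph $G=(V,E)$ is enforced
by applying the rule only to triples of mutually adjacent vertices \cite{BS}.

A graph is \emph{chordal} if it has no induced cycle of length at least four. A vertex
is \emph{simplicial} if its neighbours form a clique. We use Dirac's theorem \cite{Dir}
that a finite chordal graph is complete or has two non-adjacent simplicial vertices.
According to \cite{LL}, the RCC8 case of the next result was first proved in
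\cite{SLC}.

\begin{corollary}[{\cite[Theorem~5]{LL}}]
Assume \textup{(A)} and \textup{(B)}. Let $\N$ be a network over a distributive
subalgebra, and let $G$ be a chordal graph on its variables such that $R_{ij}=\star$
for all distinct non-adjacent $v_i,v_j$. Let $\N'$ be the result of enforcing partial
path consistency on $G$, and $\N''$ the result of enforcing path consistency. Then
either both contain an empty relation, or neither does and they agree on all edges
of $G$.
\end{corollary}

\begin{proof}
Both networks have the same solutions as $\N$. By monotonicity, each relation of
$\N''$ is contained in the corresponding relation of $\N'$. So we may suppose that
$\N'=\{v_iR'_{ij}v_j\}$ has no empty relation.

We claim that, for each nonempty clique $K$, each consistent scenario of
$\N'{\downarrow}_K$ extends to a consistent scenario of $\N'$. If $K\neq V$, Dirac's
theorem gives a simplicial vertex $v_0\notin K$. By induction on $|V|$ the scenario
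extends to $V\setminus\{v_0\}$, so by Lemma~\ref{lem:ext} it suffices to check
\eqref{eq:hyp} in $\N'$. For $i=j$ it holds because $R'_{i0}\neq\varnothing$. For
distinct neighbours $v_i,v_j$ of $v_0$ it holds by partial path consistency. In the
remaining case one factor is $\star$. The product is then $\star$, since any nonempty
$R$ satisfies $R\wc\star\supseteq R\wc R^{-1}\wc\star\supseteq\id\wc\star=\star$, and
symmetrically $\star\wc R=\star$. This proves the claim.

Taking $K$ to be a vertex shows that $\N$ is consistent, so $\N''$ has no empty
relation. Taking $K$ to be an edge shows that each basic relation allowed there by
$\N'$ occurs in a solution, and so is also allowed by $\N''$. \qed
\end{proof}

\section{Further Discussion}

\subsection{Relation with the Proof of Long and Li}

Adding one variable at a time, and applying the Helly property to the relations
$T_i\wc\delta_{ip}$, are ideas taken from \cite{LL}. There the Helly argument is first
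made with the original relations $T_i=R_{0i}$, to show that the pruned relations
$\bigcap_i(R_{0i}\wc\delta_{ip})$ are nonempty. The basic relations chosen afterwards
are treated as objects of a second kind. One must then show that they are compatible
with the pruned relations (Statement~1 of that proof, by the distributive law) and
with one another (Statement~2), and apply the Helly property again.

In Lemma~\ref{lem:ext}, a chosen basic relation just becomes the new $T_p$. The pruned
relations, both statements and the second Helly argument disappear, and the
distributive law is not used after Theorem~\ref{thm:helly}.

Path consistency itself would not serve as the invariant. In PA, take $v_1<v_2$ and
$T_1=T_2=\star$. Shrinking $T_1$ to $<$ destroys path consistency, although the
triangle remains consistent. On the other hand, consistent triangles alone do not make
a network consistent, as the cycle $v_1<v_2<v_3<v_4<v_1$ with universal diagonals
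shows. They suffice in the lemma because all non-basic relations involve the same
variable.

\subsection{Relation with Classical CSPs}

For finite domains, the passage from local to global consistency through pairwise
intersections was used by van Beek and Dechter \cite{vBD} for row convex constraints.
Zhang and Yap \cite{ZY} made it a general proof schema. In that setting one
intersection supplies a value for the new variable. Here the new variable needs $k$
basic relations, and the triangle invariant lets us obtain each by the same step.
Kong, Li and Sioutis \cite[Theorem~1]{KLS} proved that, for binary relations on finite
domains, a Helly property is equivalent to a variable elimination property.
Theorem~\ref{thm:conv} is a qualitative counterpart of the necessity half of their
result, whose proof also joins one variable to several others by the given relations.

\section{Conclusion}

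For calculi satisfying (A) and (B), we proved that path consistent networks over a
distributive subalgebra are weakly globally consistent and minimal. The proof repeats
one Helly argument while keeping all triangles consistent. The same lemma justifies
variable elimination and partial path consistency on chordal graphs, and a network on
four variables shows that weak global consistency can fail over every subalgebra that
is not distributive.

\end{document}
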